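\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{An Exact Design Condition for High Dimensional\\ Bayesian Model Selection in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yang and Womack studied Gaussian regression under a mixture of $g$-priors and a Poisson prior on model size. Their consistency theorem allows a true model of dimension $n/\log n$, but it uses a design assumption that leaves room for fewer than $\log n$ extraneous predictors. We replace that assumption by a condition that is necessary and sufficient for each individual sequence of designs, with up to polynomially many predictors. The condition is the divergence of an exponential average of the partial correlations of the extraneous predictors. We also lower their signal constant from $10$ to the optimal value $8$. At dimension $n/\log n$, correlation turns out to help. Equicorrelated designs give consistency, whereas for weakly correlated designs the posterior number of false discoveries has a nondegenerate Poisson limit. If the rate of the Poisson prior decreases slowly to zero, the additional design condition is not needed.
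\end{abstract}

\section{Introduction}
Let a response $y\in\R^n$ and a fixed design $X\in\R^{n\times p}$, with nonzero centred columns, be related by
\begin{equation}
y=\alpha\one+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $\alpha$, $\beta$ and $\sigma$ are unknown. The support $T=\{i:\beta_i\ne0\}$ defines the true model $M_T$, and the other predictors are called extraneous. We let $|T|$ and $p$ grow with $n$, and say that the posterior is \emph{consistent} if $\Pr(M_T|y)\to1$ in probability.

Many consistency theorems use priors that charge each added predictor more than multiplicity requires \cite{CSV,NH,YWJ}. A union bound then disposes of the overfitted models, whatever the dependence among them. Rossell \cite{Ros} gave sufficient conditions for milder priors. For $L_0$ scores with known variance, Rognon-Vael, Rossell and Zwiernik \cite{RRZ} gave both sufficient and necessary conditions. These are stated through extreme eigenvalues and are separated by design-dependent factors. Shang and Clayton \cite{SC} showed that the true model can dominate each competitor without collecting all the posterior mass. The effect of equicorrelation on Bayesian multiplicity control was studied in \cite{CB} for mutually exclusive hypotheses.

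The Poisson prior on model size \cite{WTF,WT} corrects for multiplicity with nothing to spare. Yang and Womack \cite{YW} combined it with a closed-form variant \cite{MG} of the Zellner--Siow prior \cite{ZS,Liang}. Their Theorem~1 asserts consistency when $|T|=n/\log n$ and $\lim p/n<1$. It assumes that the eigenvalues of $X'X/n$ are at least $\zeta$, that $\min_{i\in T}\beta_i^2/\sigma^2\ge C_2/|T|$ with $C_2>10/\zeta$, and that an expected maximum of noise projections is small. The last hypothesis, their Assumption~1(iii), forces $p-|T|\le(\log n)^{1/16+o(1)}$; see Remark~\ref{rem:iii}. Treating the Bayes factors as independent, they argued that some hypothesis of this kind is needed, and they left the dependent case open.

In this paper we find the exact hypothesis. To our knowledge, no earlier result decides consistency design by design under general dependence. The condition resembles the energies used in Gaussian detection \cite{IS} and Gaussian multiplicative chaos \cite{Kah,Sha}. Its necessity follows from the second moment method. Its sufficiency uses a converse to that method, together with a resampling argument that reduces any number of extraneous predictors to one. We also find the sharp signal threshold.

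Section~2 gives the priors, the assumptions and the main results. Section~3 describes the limiting posterior for weakly correlated designs and evaluates the condition in examples. Section~4 concludes, and Section~5 contains the proofs.

\subsection{Notation}
Write $s=|T|$, $m=p-s$, $L=\log n$ and $\beta_{\min}=\min_{i\in T}|\beta_i|$. For $A\subseteq\{1,\dots,p\}$, the model $M_A$ has design $X_A$, projection matrix $H_A$ and coefficient of determination $R_A^2$. The indicator vector of $A$ is $\one_A$. The letters $c,C$ denote positive constants that may change from line to line. Limits of random variables are in probability.

\section{Main results}
\subsection{Mixture of $g$-priors and the Bayes factor}
Under $M_A$, take $\pi(\alpha,\sigma^2)\propto\sigma^{-2}$ and $\beta_A\sim N(0,\sigma^2\omega^{-1}(X_A'X_A)^{-1})$, with a Beta-prime prior on $\omega$. Up to a factor common to all models, the Bayes factor is
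\begin{equation}\label{eq:bf}
BF_A=\Gamma\Big(\frac{|A|+\kappa}2\Big)\Gamma\Big(\frac{n-|A|-\kappa}2\Big)(1-R_A^2)^{-(n-|A|-1-\kappa)/2}.
\end{equation}
Exact integration with shape parameters $1/2$ and $(n-|A|-2)/2$ gives $\kappa=1$, as in \cite{MG}. The formula used in \cite{YW} is the case $\kappa=0$, where for the null model we read $\Gamma(0)$ as $\Gamma(1/2)$. All our results hold for both values of $\kappa$.

\subsection{Model prior}
Call $A$ admissible if $X_A$ has full column rank and $|A|\le n-3$. Inadmissible models receive no mass, and admissible ones receive
\[
\pi(M_A)\propto\frac{\lambda^{|A|}}{|A|!}\binom p{|A|}^{-1}.
\]
The rate $\lambda$ is either fixed, as in \cite{YW}, or tends to zero with $\log(1/\lambda)=o(\log n)$.

\subsection{Assumptions}
\begin{assumption}[Design]\label{a1}
For some $\zeta=\zeta_n>0$, we have $\|Xb\|^2\ge n\zeta\|b_T\|^2$ for all $b\in\R^p$.
\end{assumption}
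\begin{assumption}[Mean structure]\label{a2}
$\|X\beta\|^2/(n\sigma^2)\to C_1\in[0,\infty)$.
\end{assumption}
\begin{assumption}[Growth rates]\label{a3}
For a constant $c_0$, we have $1\le s\le c_0n/\log n$ and $s<p\le n^{c_0}$.
\end{assumption}
\begin{assumption}[Minimum signal]\label{a4}
Put $\ell=2\log p+\log(n/s)$ and
\[
b_n^2=\max\Big\{\big(\sqrt\ell+\sqrt{2\log s}\big)^2,\ \frac ns\big(e^{s\ell/n}-1\big)\Big\}.
\]
Then $\liminf n\zeta\beta_{\min}^2/(\sigma^2b_n^2)>1$.
\end{assumption}

\begin{remark}
Assumption~\ref{a1} follows from the eigenvalue bound of \cite{YW}. Like the condition for best subset selection in \cite{GZF}, it tolerates collinearity among the extraneous predictors.

Suppose $s\sim tn/\log n$, $p=n^{1+o(1)}$ and $\beta_{\min}^2/\sigma^2=C_2/s$, with $t,\zeta,C_2$ fixed. Then Assumption~\ref{a4} reads
\[
\zeta C_2>\max\{8t,\ e^{2t}-1\}.
\]
At $t=1$, the case treated in \cite{YW}, this is $C_2>8/\zeta$.
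\end{remark}

\subsection{Result}
We first record that the threshold $b_n$ cannot be lowered.

\begin{proposition}\label{prop}
Let Assumptions~\ref{a2} and \ref{a3} hold, with $s\log n/n\to t>0$ and $p\ge2s$. Suppose that $X_T'X_T=n\zeta I$, that $X_T'X_{T^c}=0$, and that the nonzero coefficients are equal. If $\limsup n\zeta\beta_{\min}^2/(\sigma^2b_n^2)<1$, then $\Pr(M_T|y)\to0$.
\end{proposition}

For $i,i'\notin T$, define
\[
v_i=\frac{(I-H_T)X_i}{\|(I-H_T)X_i\|},\qquad r_{ii'}=\ip{v_i}{v_{i'}}.
\]
Thus $r_{ii'}$ is the partial correlation of two extraneous predictors given the true ones. For $0<u<1$, define the \emph{energy} of the design by
\begin{equation}\label{eq:energy}
\mathcal E_n(u)=\min_{G\subseteq T^c,\ |G|\ge um}\ \frac1{|G|^2}\sum_{i,i'\in G}\exp\Big(\frac{un}s\,r_{ii'}\Big).
\end{equation}
When $s=n/\log n$, the summand is $n^{ur_{ii'}}$. Our main theorem is the following.

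\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a4} hold.
\begin{itemize}
\item[(a)] $\Pr(A\supseteq T|y)\to1$ and $\max_{A\ne T}\Pr(M_A|y)/\Pr(M_T|y)\to0$.
\item[(b)] For fixed $\lambda$, we have $\Pr(M_T|y)\to1$ \emph{if and only if}
\begin{equation}\label{eq:crit}
\mathcal E_n(u)\to\infty\quad\text{for every }u\in(0,1).
\end{equation}
\item[(c)] If $\lambda\to0$ and $\log(1/\lambda)=o(\log n)$, then $\Pr(M_T|y)\to1$ whether or not \eqref{eq:crit} holds.
\end{itemize}
\end{theorem}

The diagonal terms in \eqref{eq:energy} give
\begin{equation}\label{eq:diag}
\mathcal E_n(u)\ge e^{un/s}/m,
\end{equation}
so \eqref{eq:crit} holds automatically when $s\log m=o(n)$.

\begin{remark}\label{rem:iii}
For $Z$ standard Gaussian, Assumption~1(iii) of \cite{YW} implies
\[
\E\max_{i\notin T}n^{-1/2}|\ip{(I-H_T)X_i}Z|\le(\zeta\log\log n/8)^{1/2}.
\]
Under their eigenvalue bound, the Gaussian vector on the left has covariance at least $\zeta I$. It is therefore distributed as a $N(0,\zeta I)$ vector plus an independent centred one. By Jensen's inequality, the left side is at least $(1-o(1))\sqrt{2\zeta\log m}$ as $m\to\infty$. Hence $m\le(\log n)^{1/16+o(1)}$. In view of \eqref{eq:diag}, their consistency statement, read as convergence in probability, is a special case of Theorem~\ref{main}(b).
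\end{remark}

Assumption~\ref{a1} fails for generic designs with $p>n$. A sparse eigenvalue bound can take its place, at the price of a larger signal constant.

\begin{theorem}\label{sparse}
There is a constant $C_*$, depending only on $c_0$, for which Theorem~\ref{main} remains true when Assumptions~\ref{a1} and \ref{a4} are replaced by the following conditions, with $\zeta>0$ fixed:
\begin{itemize}
\item[(i)] $\|X_i\|^2=n$ for all $i$, and $X_A'X_A\succeq n\zeta I$ whenever $|A|\le C_*s+n^{2/3}$;
\item[(ii)] $n\zeta\beta_{\min}^2/\sigma^2\ge C_*\log n$.
\end{itemize}
\end{theorem}

\section{Poisson law and correlated designs}
In this section $\lambda$ is fixed, $s\log n/n\to t>0$, and $\log m/\log n\to\gamma>0$. We assume the hypotheses of Theorem~\ref{main} or those of Theorem~\ref{sparse}. Corollary~1 of \cite{YW} predicts, from an independence approximation, that the overfitted models retain posterior mass. The next theorem identifies that mass.

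\begin{theorem}\label{poisson}
Suppose that at most $m^{1+o(1)}$ pairs $(i,i')$ satisfy $|r_{ii'}|>(\log n)^{-2}$. Then, for each $j\ge0$,
\[
\Pr(A\supseteq T,\ |A\setminus T|=j\,|\,y)\to e^{-\mu}\frac{\mu^j}{j!},\qquad \mu=2\lambda\sqrt{\frac{\gamma t}{\pi(1+C_1)}}.
\]
In particular, $\Pr(M_T|y)\to e^{-\mu}<1$.
\end{theorem}

The hypothesis holds if $X'X$ has bounded condition number, since then $\sum r_{ii'}^2=O(m)$. For example, take $X'X=nI$, $p\sim n/2$, $s\sim n/\log n$, $\lambda=1$, and $\beta_i^2/\sigma^2=11/s$ on $T$. All assumptions of \cite{YW} except 1(iii) hold, and $\Pr(M_T|y)\to e^{-1/\sqrt{3\pi}}\approx0.72$.

Enough correlation restores consistency. The correlation patterns below all occur when $p<n$, with the extraneous predictors orthogonal to the true ones.

\begin{corollary}
\begin{itemize}
\item[(i)] If $r_{ii'}=\rho_n\in[0,1)$ for all $i\ne i'$, the posterior is consistent if and only if $\rho_n\log n\to\infty$.
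\item[(ii)] Let $r_{ii'}=\rho_n\ip{f_i}{f_{i'}}$ for $i\ne i'$, with $\rho_n\in[0,1)$ and unit loadings $f_i\in\R^{d_n}$. The posterior is consistent if $\rho_n\log n/\sqrt{d_n}\to\infty$. There are loadings for which this condition is also necessary.
\item[(iii)] Let the extraneous predictors form $d_n$ equal blocks, with a fixed partial correlation $\rho\in(0,1)$ within blocks and none between blocks. The posterior is consistent if and only if $\log d_n=o(\log n)$.
\end{itemize}
\end{corollary}
\begin{proof}
Put $a=un/s\sim uL/t$. By the Schur product theorem, $\sum_{G\times G}r_{ii'}^k\ge0$ for every integer $k\ge0$. In case (ii), keeping the quadratic term of the exponential gives
\[
\mathcal E_n(u)\ge\min_G\frac{a^2\rho_n^2}2\Big\|\frac1{|G|}\sum_{i\in G}f_if_i'\Big\|_F^2\ge\frac{a^2\rho_n^2}{2d_n},
\]
because the matrix has trace one. This proves sufficiency in (i) and (ii).

For necessity, take $G=T^c$ and fix $u$ so small that $e^a\le m$ for large $n$. In (i), $\mathcal E_n(u)\le1+e^{a\rho_n}$. In (ii), independent uniform loadings give $\E\,\mathcal E_n(u)\le1+e^{a^2\rho_n^2/(2d_n)}$, so some choice of loadings obeys this bound.

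In (iii), at least a fraction $1/d_n$ of the pairs from any $G$ lie within a block. Hence $e^{a\rho}/d_n\le\mathcal E_n(u)\le1+e^a/d_n$.
\end{proof}

\section{Conclusion}
Above the signal threshold $b_n$, the posterior finds all the true predictors and its mode is the true model. For fixed $\lambda$, the energy \eqref{eq:energy} alone decides whether the mode collects all the mass. A slowly decreasing rate, such as $\lambda=1/\log\log n$, removes this dependence on the design and leaves the threshold unchanged.

The energy condition is exact for each design sequence, whereas $b_n$ is sharp over the class defined by Assumption~\ref{a1}. We have not determined the signal threshold of an individual design, or the best constant in Theorem~\ref{sparse}.

\section{Appendix}
\subsection{Lemmas}
Divide $y$ by $\sigma$ and project onto $\one^\perp\cong\R^{n-1}$. Divide the columns by $\sqrt{n\zeta}$ and change their signs if needed. The posterior is unchanged, and now
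\[
y=X\beta+Z,\qquad Z\sim N(0,I_{n-1}),\qquad \min_{i\in T}\beta_i=B,
\]
where $B$ is the original value of $\sqrt{n\zeta}\,\beta_{\min}/\sigma$. Assumption~\ref{a1} becomes $\|Xb\|\ge\|b_T\|$. We always take $n$ large, and note that $L\le\ell\le(2c_0+1)L$. This subsection uses only Assumptions~\ref{a2} and \ref{a3} and the admissibility of $T$.

Write each model as $A=(T\setminus K)\cup J$, with $K\subseteq T$, $J\subseteq T^c$, $k=|K|$ and $j=|J|$. Put
\[
S_A=\|(I-H_A)y\|^2,\qquad \xi_J=S_T-S_{T\cup J},\qquad D_A=S_A-S_{T\cup J},
\]
and let $N_A=n-1-|A|$ and $N=N_T$. By \eqref{eq:bf}, the posterior odds of an admissible $A$ against $T$ are
\begin{equation}\label{eq:w}
w(A)=\lambda^{j-k}\frac{(m-j+k)!}{m!}\,
\frac{\Gamma(\frac{|A|+\kappa}2)\Gamma(\frac{N_A+1-\kappa}2)}{\Gamma(\frac{s+\kappa}2)\Gamma(\frac{N+1-\kappa}2)}\,
S_\emptyset^{(k-j)/2}\frac{S_T^{(N-\kappa)/2}}{S_A^{(N_A-\kappa)/2}}.
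\end{equation}
Let $W_{k,j}$ be the sum of $w(A)$ over admissible models with given $k,j$, and let $W_j=W_{0,j}$. A family of models is \emph{negligible} if its total odds tend to zero.

The ratio $\Gamma(x+\frac12)/\Gamma(x)$ is at most $\sqrt x$, and is asymptotic to $\sqrt x$. Together with $i!/(i-k)!\ge(i/e)^k$, this gives, for integers $1\le k\le i$,
\begin{equation}\label{eq:gamma}
\Gamma\big(\tfrac{i-k}2\big)/\Gamma\big(\tfrac i2\big)\le(C/i)^{k/2}.
\end{equation}

Put $\bar n=n+n^{2/3}$, and let $\Omega$ be the event on which
\begin{gather*}
|S_T-N|\le n^{2/3},\qquad\|Z\|^2\le\bar n,\qquad|S_\emptyset/n-1-C_1|\le\delta_n,\\
\|(H_{T\cup J}-H_{T\setminus K})Z\|^2\le C_0(k+j)L\quad\text{for all }K,J,\\
S_A\ge e^{-n^2}\quad\text{for all admissible }A.
\end{gather*}
Then $\PP(\Omega)\to1$ for a suitable sequence $\delta_n\to0$ and a constant $C_0=C_0(c_0)$. For the second line, use $\PP(\chi^2_d>x)\le2^{d/2}e^{-x/4}$ and a union bound over at most $p^d$ pairs with $k+j=d$. For the third, there are $e^{O(nL)}$ admissible models, and each fails with probability at most $e^{-n^2}$ because $N_A\ge2$.

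Let $\Lambda_z(x)=\exp(\ip zx-\|z\|^2/2)$, so that $\E[\Lambda_z(Z)f(Z)]=\E f(Z+z)$. Let $\mathcal B_J$ be the centred ball of radius $(\sqrt{C_0}+\sqrt2)\sqrt{jL}$ in the range of $H_{T\cup J}-H_T$. Let $\bar\Lambda_J$ be the average of $\Lambda_z(Z)$ over $z\in\mathcal B_J$, with $\bar\Lambda_\emptyset=1$. Finally, put $\vartheta=\lambda\sqrt{sL/n}$, which is bounded.

\begin{lemma}\label{local}
On $\Omega$, uniformly over $j\le n/L^3$ with $T\cup J$ admissible,
\begin{equation}\label{eq:local}
w(T\cup J)=\frac{\lambda^j}{j!\binom mj}\frac{\Gamma(\frac{s+j+\kappa}2)}{\Gamma(\frac{s+\kappa}2)}\Big(\frac2{(1+C_1)n}\Big)^{j/2}e^{\xi_J/2+o(j)}
\le\frac{(C\vartheta)^j}{\sqrt{j!}\binom mj}\bar\Lambda_J.
\end{equation}
If also $1\le k\le n/L^3$, then
\begin{equation}\label{eq:drop}
w(A)\le(C/\lambda)^k\big(e^{(k\ell-D_A)/2}+n^{-3k}\big)\,w(T\cup J).
\end{equation}
Among these models, those with $j>kL$ are negligible.
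\end{lemma}
\begin{proof}
On $\Omega$ we have $\xi_J\le C_0jL$, so
\[
-\tfrac{N-j-\kappa}2\log(1-\xi_J/S_T)=\tfrac12\xi_J\big(1+O(L^{-2})\big)=\xi_J/2+o(j).
\]
Since $s+j=o(n)$, the equality in \eqref{eq:local} follows from \eqref{eq:w}.

Put $Q=H_{T\cup J}-H_T$. On the range of $Q$ we have $\Lambda_z(Z)=e^{\xi_J/2}e^{-\|z-QZ\|^2/2}$, with integral $(2\pi)^{j/2}e^{\xi_J/2}$. By Markov's inequality, at least half of this integral comes from $\|z-QZ\|\le\sqrt{2j}$, and hence from $\mathcal B_J$. This ball has volume at most $(CL)^{j/2}$, so $e^{\xi_J/2}\le(CL)^{j/2}\bar\Lambda_J$. The Gamma ratio is at most $(Csj)^{j/2}$, and the inequality in \eqref{eq:local} follows.

Next, $S_A\ge S_{T\cup J}\ge n/2$. By \eqref{eq:w} and \eqref{eq:gamma},
\[
\frac{w(A)}{w(T\cup J)}\le\Big(\frac{Cp}\lambda\sqrt{\frac ns}\Big)^k\Big(1+\frac{D_A}{S_T}\Big)^{-(N-j-\kappa)/2}.
\]
Here $p\sqrt{n/s}=e^{\ell/2}$. With $D'=\min(D_A,k\ell+6kL)$, the last factor is at most $e^{-D'/2+o(k)}$. This proves \eqref{eq:drop}.

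Summing \eqref{eq:drop} over $K$ with $1\le k<j/L$ gives at most $C^jw(T\cup J)$. By \eqref{eq:local}, the expected total on $\Omega$ is at most $\sum_{j>L}C^j/\sqrt{j!}\to0$.
\end{proof}

\begin{lemma}\label{volume}
Let $\phi_j=(Cn^{1/3}/j)^{3j/2}$ and $\phi_0=1$. For all $k,j$,
\begin{equation}\label{eq:vol}
\E[W_{k,j}1_\Omega]\le n^C(C/\lambda)^k\binom ske^{k\ell/2}\phi_j.
\end{equation}
In particular, the models with $j>\max(\sqrt n,C_3k)$ are negligible, where $C_3=10(c_0+3)$.

Suppose further that for each $K$ of size $k$ we are given a unit vector $u_K$ orthogonal to all columns outside $K$, and let $\Delta\ge1$. If $\Omega$ is intersected with the event that $\ip{u_K}y^2\ge\Delta$ for all these $K$, then the right side of \eqref{eq:vol} can be multiplied by $(1+\Delta/\bar n)^{-(N_A-2)/2}$.
\end{lemma}
\begin{proof}
On $\Omega$, the factor $S_\emptyset^{(k-j)/2}\Gamma(\frac{|A|+\kappa}2)/\Gamma(\frac{s+\kappa}2)$ is at most $1$ when $j\ge k$. By \eqref{eq:gamma}, it is at most $(Cn/s)^{k/2}$ otherwise. Thus
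\begin{equation}\label{eq:wvol}
w(A)\le n^C\,\frac{C^j(C/\lambda)^ke^{k\ell/2}}{j!\binom mj}\,\frac{\Gamma(N_A/2)}{\Gamma(N/2)}\,S_T^{N/2}S_A^{-N_A/2}.
\end{equation}
The vector $Y=(I-H_{T\setminus K})y$ is Gaussian with identity covariance in dimension $N_A+j$. It determines $S_A$ and $S_T$, and $S_T\le\|Y-\E Y\|^2$. Its density multiplied by $S_T^{N/2}$ is therefore at most
\[
(2\pi)^{-(N_A+j)/2}(N/e)^{N/2}\le\sqrt n\,(2\pi)^{-(N_A+j)/2}\,2^{N/2}\Gamma(N/2).
\]
Split $Y$ into $(H_A-H_{T\setminus K})y$ and $x=(I-H_A)y$. On $\Omega$, each part lies within $\sqrt{\bar n}$ of its mean. The first part ranges over a volume at most $(Cn/j)^{j/2}$. For the second, $S_A=\|x\|^2$ and
\[
\int_{e^{-n^2}\le\|x\|^2\le Cn}\|x\|^{-N_A}\,dx\le n^C\frac{\pi^{N_A/2}}{\Gamma(N_A/2)}.
\]
Insert these bounds in \eqref{eq:wvol} and sum over at most $\binom sk\binom mj$ models. This gives \eqref{eq:vol}.

We have $(C/\lambda)^k\binom ske^{k\ell/2}\le n^{(c_0+3)k}$, and $\phi_j\le n^{-j/5}$ for $j>\sqrt n$. Each of the at most $n^2$ classes with $j>\max(\sqrt n,C_3k)$ therefore contributes at most $n^{C-\sqrt n/10}$.

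For the last claim, take $\ip{u_K}y$ as the first coordinate of $x$, and call the other coordinates $\tilde x$. The integrand is at most $(\Delta+\|\tilde x\|^2)^{-N_A/2}$. The integral of this function over a ball of radius $\sqrt{\bar n}$ is largest when the ball is centred at zero. In polar coordinates, for $\rho^2\le\bar n$,
\[
\rho^{N_A-2}(\Delta+\rho^2)^{-N_A/2}\le(1+\Delta/\bar n)^{-(N_A-2)/2}.
\]
The ranges of $\rho$ and of the first coordinate, and the change in the area of the unit sphere, cost only a factor $n^C$.
\end{proof}

The next lemma is a converse to the second moment method. We do not claim the principle as new. Polynomial moments were obtained by Shamov \cite{Sha}, and a comparison with the second moment at reduced amplitude appears in \cite{Blocks}. We derive the form we need from Maurey's property $(\tau)$ \cite{Mau}: if $Z$ is standard Gaussian and $\psi(x')\le\varphi(x)+\|x-x'\|^2/4$ for all $x,x'$, then $\E e^{\psi(Z)}\,\E e^{-\varphi(Z)}\le1$.

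\begin{lemma}\label{converse}
Let $\nu$ be a compactly supported probability measure on $\R^d$, and let $\Lambda_\nu=\int\Lambda_z\,\nu(dz)$. If $\PP(\Lambda_\nu(Z)\ge\delta)\ge\delta>0$, there is a Borel set $\mathcal S$ such that, with $a=\delta^2/4$,
\[
\nu(\mathcal S)\ge a,\qquad\iint_{\mathcal S\times\mathcal S}e^{\pm\ip z{z'}/3}\,\nu(dz)\nu(dz')\le\frac4{\delta^2a^4}.
\]
\end{lemma}
\begin{proof}
Let $O=\{x:\Lambda_\nu(x)\le2/\delta\}$. By Markov's inequality,
\[
\int\PP(z+Z\in O)\,\nu(dz)=\E[\Lambda_\nu(Z)1_O(Z)]\ge\delta^2/2.
\]
Hence $\mathcal S=\{z:\PP(z+Z\in O)\ge a\}$ has $\nu(\mathcal S)\ge a$. Let $\nu_0$ be the restriction of $\nu$ to $\mathcal S$, and let $\mathcal I$ be the double integral with the plus sign. All moments $\iint\ip z{z'}^k\,d\nu_0\,d\nu_0$ are nonnegative, so the integral with the minus sign is at most $\mathcal I$.

Define positive functions $h$ and $F$ by
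\[
h=\int\Lambda_{z/3}\,\nu_0(dz),\qquad F^2=\iint\Lambda_{z/3}\Lambda_{z'/3}\,e^{2\ip z{z'}/9}\,\nu_0(dz)\nu_0(dz').
\]
Gaussian integration gives $\E F(Z)^2=\mathcal I=\int\E h(z+Z)\,\nu_0(dz)$. The Cauchy--Schwarz inequality for the positive definite kernel $e^{\ip\cdot\cdot}$ gives
\[
h(x+v)=\int\Lambda_{z/3}(x)\,e^{\ip{\sqrt2z/3}{v/\sqrt2}}\,\nu_0(dz)\le F(x)e^{\|v\|^2/4}.
\]
Property $(\tau)$ now yields $\E h(z+Z)\,\E[1/F(z+Z)]\le1$. For $z\in\mathcal S$, Cauchy--Schwarz also gives $a^2\le\E[(F1_O)(z+Z)]\,\E[1/F(z+Z)]$. Therefore $a^2\,\E h(z+Z)\le\E[(F1_O)(z+Z)]$. Integrating against $\nu_0\le\nu$, we obtain
\[
a^2\mathcal I\le\E[(F\Lambda_\nu1_O)(Z)]\le(2/\delta)\sqrt{\mathcal I}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
We first show that the models with $k\ge1$ are negligible. By Lemma~\ref{volume}, we may assume $j\le\max(\sqrt n,C_3k)$. Fix $\delta>0$ with $B\ge(1+\delta)b_n$.

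By Assumption~\ref{a1}, the map $Xb\mapsto b_T$ is a well-defined contraction. There is therefore a matrix $U$ with
\[
U'Xb=b_T\quad\text{for all }b,\qquad\|U\|_{\rm op}\le1.
\]
The same assumption shows that $X_{T\cup J}$ has full rank whenever $X_J$ does.

\subsubsection{Many omitted predictors: $k>n/L^4$}
The unit vector $u_K=U\one_K/\|U\one_K\|$ is orthogonal to the columns outside $K$, and $\ip{u_K}{X\beta}\ge\sqrt kB$. In this range $\log\binom sk=O(k\log L)$. Hence, with probability tending to one, $|\ip{u_K}Z|\le\sqrt kL^{1/4}$ for all such $K$. We may thus use Lemma~\ref{volume} with $\Delta=k(B-L^{1/4})^2$.

Put $\tau=s\ell/n$, which is bounded. The second term of $b_n^2$ gives $\Delta/\bar n\ge(k/s)(1+\delta)(e^\tau-1)$. By concavity of the logarithm,
\[
\log(1+\Delta/\bar n)\ge\frac ks\Big[\tau+\log\big(1+\delta(1-e^{-\tau})\big)\Big]\ge(1+c)\frac{k\ell}n.
\]
Also $N_A\sim n$, because $j\le C_3k$, and $\max_j\phi_j\le e^{Cn^{1/3}}$. The bound of Lemma~\ref{volume} for each class is therefore $\exp(-ck\ell/2+o(kL))$. The sum over the classes tends to zero.

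\subsubsection{Few omitted predictors: $1\le k\le n/L^4$}
Here $j\le n/L^3$, so by Lemma~\ref{local} we may assume $j\le kL$. Put
\[
\varepsilon=\delta^2/4,\qquad q_1=\sqrt{\ell+\varepsilon L},\qquad q_2=\sqrt{2\log s+\varepsilon L}.
\]
Then $q_1\ge q_2$ and $B\ge q_1+q_2$. With an independent $Z^*\sim N(0,I_s)$, define
\[
\tilde\beta=U'y+(I-U'U)^{1/2}Z^*\sim N(\beta_T,I).
\]
The event $\Omega^*=\{\min_i\tilde\beta_i\ge q_1\}$ has probability at least $1-se^{-q_2^2/2}\to1$.

Let $\E_z$ denote expectation when $Z$ has mean $z$. We claim that, uniformly over the present range of $k$ and $J$ and over $z\in\mathcal B_J$,
\begin{equation}\label{eq:claim}
\sum_{|K|=k}\E_z\big[e^{(k\ell-D_A)/2}1_{\Omega^*}\big]\le n^{-\varepsilon k/4}.
\end{equation}
Granting this, \eqref{eq:local} and \eqref{eq:drop} bound the expected total odds on $\Omega\cap\Omega^*$ by
\[
\sum_{j\ge0}\frac{(C\vartheta)^j}{\sqrt{j!}}\sum_{k\ge1}(C/\lambda)^k\big(n^{-\varepsilon k/4}+n^{-2k}\big)\to0.
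\]

To prove \eqref{eq:claim}, fix $J$, $z$ and $k$. The least squares estimate of $\beta_T$ in the model $T\cup J$ is $\hat\beta=U'H_{T\cup J}y$. Its covariance is $V=U'H_{T\cup J}U\preceq I$, and $D_A=\hat\beta_K'(V_{KK})^{-1}\hat\beta_K$. Under $\E_z$, both $\hat\beta$ and $\tilde\beta$ have mean $\beta^*=\beta_T+U'z$, and their cross-covariance is $V$.

\emph{Splitting $K$.} Fix a small $\eta>0$. We split each $K$ into a part $K_1$ that has few possible values and a part $K_2=K\setminus K_1$ that interacts little with $z$ and $K_1$. Start with
\[
K_1=K\cap\{i:|(U'z)_i|>1\}.
\]
If more than $\eta^2k$ elements of $K\setminus K_1$ satisfy $|(V\one_{K_1})_i|>\eta$, move all of them to $K_1$, and repeat. The procedure stops after at most $\eta^{-2}$ rounds. Since $\|V\one_{K_1}\|^2\le k$, at termination $\one_{K_1}'V\one_{K_2}\le\eta k+\sqrt{\eta^2k}\sqrt k$. Consequently
\begin{equation}\label{eq:split}
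\one_K'V\one_{K_2}\le|K_2|+2\eta k,\qquad\beta_i^*\ge q_1+q_2-1\quad(i\in K_2).
\end{equation}
Since $\|U'z\|^2\le CkL^2$, the initial $K_1$ is a subset of size at most $k$ of a fixed set of size at most $CkL^2$. Each round selects a subset of a set of size at most $k/\eta^2$ that is determined by the current $K_1$. As $K$ varies, the final $K_1$ therefore takes at most $(CL^2)^k2^{k/\eta^4}=n^{o(k)}$ values.

\emph{Exponential bound.} Put $h=q_1\one_K$ and $v=q_2\one_{K_2}$. The vector $h-v$ is nonnegative and supported on $K$. Thus
\[
D_A\ge2h'\hat\beta-h'Vh,\qquad1_{\Omega^*}\le\exp\{(h-v)'(\tilde\beta-h)\}.
\]
The Gaussian moment generating function and \eqref{eq:split} now give
\begin{align*}
\log\E_z\big[e^{-D_A/2}1_{\Omega^*}\big]
&\le h'Vv-v'\beta^*+\tfrac12\|v\|^2-\tfrac12\|h\|^2\\
&\le-\tfrac12q_1^2k-\tfrac12q_2^2|K_2|+2\eta q_1q_2k+q_2k.
\end{align*}
Moreover, $\sum_{K_2\subseteq T}e^{-q_2^2|K_2|/2}\le(1+1/s)^s\le e$. The left side of \eqref{eq:claim} is therefore at most $n^{-\varepsilon k/2+C\eta k+o(k)}$, with $C$ independent of $\eta$. Taking $\eta$ small proves the claim.

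\subsubsection{Overfitted models}\label{sec:over}
We have shown that $\Pr(A\supseteq T|y)\to1$. By Lemmas~\ref{local} and \ref{volume}, we also have
\begin{equation}\label{eq:sum}
\frac1{\Pr(M_T|y)}=1+\sum_{1\le j\le\sqrt n}W_j+o_P(1),\qquad\E[W_j1_\Omega]\le\frac{(C\vartheta)^j}{\sqrt{j!}}\quad(j\le\sqrt n).
\end{equation}
If $\lambda\to0$, then $\vartheta\to0$, which proves (c). In general the bounds in \eqref{eq:sum} are summable uniformly in $n$, so it is enough to study each fixed $j$.

\emph{Part (a).} Fix $j\ge1$ and $\eta>0$. By \eqref{eq:local}, on $\Omega$ the inequality $w(T\cup J)\ge\eta$ requires
\[
\xi_J\ge x:=2\log\Big[c\eta\binom mj(n/s)^{j/2}\Big].
\]
Here $x\to\infty$ and $x=O(L)$. Since $\xi_J\sim\chi_j^2$, the probability that this happens for some $J$ is at most
\[
C\binom mjx^{j/2-1}e^{-x/2}=O\big((sx/n)^{j/2}/x\big)\to0.
\]

\emph{Part (b).} Passing to subsequences, assume $sL/n\to t$. If $t=0$, consistency follows from \eqref{eq:sum}, and \eqref{eq:crit} follows from \eqref{eq:diag}. Let $t>0$, and put $g=(1+C_1)n/s$. For fixed $j$, \eqref{eq:local} becomes
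\begin{equation}\label{eq:fixed}
w(T\cup J)=(1+o(1))\frac{\lambda^jg^{-j/2}}{j!\binom mj}e^{\xi_J/2}\quad\text{on }\Omega.
\end{equation}

\emph{Necessity.} Suppose that $\mathcal E_n(u)\le C$ along a subsequence, with minimizing sets $G$. Let $\nu$ be the law of $\theta v_i$, where $i$ and $\theta$ are independent and uniform on $G$ and $[0,\sqrt{un/s}]$. Then $\E\Lambda_\nu(Z)=1$ and
\[
\E\Lambda_\nu(Z)^2=\E e^{\theta\theta'r_{ii'}}\le1+\mathcal E_n(u),
\]
where $(i',\theta')$ is an independent copy of $(i,\theta)$. The Paley--Zygmund inequality gives $\PP(\Lambda_\nu(Z)\ge1/2)\ge c$. Since $\sqrt{2\pi}\,e^{\xi_{\{i\}}/2}=\int_\R\Lambda_{\theta v_i}(Z)\,d\theta$, \eqref{eq:fixed} shows that $W_1\ge c\Lambda_\nu(Z)$ on $\Omega$. Thus consistency fails.

\emph{Sufficiency.} Suppose that consistency fails. Then $W_j\not\to0$ for some fixed $j\ge1$. Choose $J$ uniformly among the $j$-subsets of $T^c$, and then $Y_1$ uniformly in $\mathcal B_J$. If the vectors $v_i$, $i\in J$, are dependent, take $\mathcal B_J$ with the same radius in any $j$-dimensional subspace containing them. Let $\nu$ be the law of $Y_1$.

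By \eqref{eq:local}, $W_j\le C\Lambda_\nu(Z)$ on $\Omega$. Along a subsequence, Lemma~\ref{converse} therefore provides sets $\mathcal S$ with $\nu(\mathcal S)\ge a$ and both double integrals at most $C$. The constants $a>0$ and $C$ do not depend on $n$.

We now extract a single predictor. Given $J$, choose $i$ uniformly in $J$, independently of $Y_1$. Draw $Y_2$ uniformly from the chord $(Y_1+\R v_i)\cap\mathcal B_J$. Given $J$, $i$ and the chord, $Y_1$ and $Y_2$ are independent and identically distributed. Hence $Y_2\sim\nu$, and Jensen's inequality gives $\PP(Y_1,Y_2\in\mathcal S)\ge a^2$.

Write $Y_1-Y_2=\Theta v_i$. By rotation invariance, $\Theta/\sqrt L$ has an atomless law that does not depend on $n$. Fix $\eta>0$ with $\PP(|\Theta|<\eta\sqrt L)\le a^2/2$. By the symmetry between $Y_1$ and $Y_2$, the event
\[
\mathcal G=\{Y_1,Y_2\in\mathcal S,\ \Theta\ge\eta\sqrt L\}
\]
has probability at least $a^2/4$.

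Let primes denote an independent copy of the whole construction. Expand $\Theta\Theta'r_{ii'}=\ip{Y_1-Y_2}{Y_1'-Y_2'}$ into four terms. H\"older's inequality gives
\[
\E\big[1_{\mathcal G}1_{\mathcal G'}e^{\Theta\Theta'r_{ii'}/12}\big]
\le\prod_{l,l'=1}^2\Big(\E\big[1_{\mathcal S}(Y_l)1_{\mathcal S}(Y'_{l'})\,e^{(-1)^{l+l'}\ip{Y_l}{Y'_{l'}}/3}\big]\Big)^{1/4}\le C.
\]
The index $i$ is uniform on $T^c$. Hence the set $G=\{i_0:\PP(\mathcal G\,|\,i=i_0)\ge a^2/8\}$ has at least $a^2m/8$ elements. Fix $u\in(0,a^2/8]$ with $un/s\le\eta^2L/12$, which is possible because $t>0$. On $\mathcal G\cap\mathcal G'$ we have $e^{unr_{ii'}/s}\le1+e^{\Theta\Theta'r_{ii'}/12}$. Taking expectations,
\[
\Big(\frac{a^2}8\Big)^2\frac1{m^2}\sum_{i,i'\in G}e^{unr_{ii'}/s}\le1+C.
\]
Thus $\mathcal E_n(u)$ is bounded along the subsequence, and \eqref{eq:crit} fails.\qed

\subsection{Proof of Theorem~\ref{sparse}}
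In our normalization, $\|X_i\|^2=1/\zeta$ and $B^2\ge C_*L$. Also $\|Xb\|\ge\|b\|$ whenever $b$ has at most $C_*s+n^{2/3}$ nonzero entries. Section~\ref{sec:over} applies unchanged once the models with $k\ge1$ are shown to be negligible. By Lemmas~\ref{local} and \ref{volume}, two cases remain.

\emph{Case 1: $j\le C_3k$.} Take $C_*\ge1+C_3$. On $\Omega$,
\[
\sqrt{D_A}\ge\sqrt kB-\sqrt{C_0(k+j)L},\qquad\xi_J\le C_0jL.
\]
For $C_*$ large, this gives $S_A\ge S_T+C_*kL/2$. By \eqref{eq:w}, there is a constant $C'=C'(c_0)$ such that the total odds for a given $k$ are at most
\[
n^{C'k}\Big(1+\frac{C_*kL}{4n}\Big)^{-n/3}\le n^{C'k}\exp\Big\{-\frac{kL}{3c_0}\log\Big(1+\frac{C_*c_0}4\Big)\Big\}.
\]
The last step uses concavity and $kL/n\le c_0$. For $C_*$ large, the bound is at most $n^{-k}$.

\emph{Case 2: $k\le j\le\min(kL,\sqrt n)$.} Consider the closed convex set
\[
\mathcal C_K=\{Xb:\ b_K=0,\ \|b_{T^c}\|_1\le kL^2\}.
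\]
We use Maurey's sampling argument \cite{Pis}. For $b$ as above, $X_{T^c}b_{T^c}$ is the mean of a random vector with values $\pm kL^2X_i$, $i\notin T$. An average of $d=\lfloor n^{2/3}\rfloor$ independent copies has mean squared error at most $k^2L^4/(\zeta d)\le k$. Each point of $\mathcal C_K$ is thus within $\sqrt k$ of the span of $X_{T\setminus K}$ and $d$ extraneous columns. Its distance from $X\beta$ is then at least $\sqrt k(B-1)$. By separation, there is a unit vector $u_K$ with
\[
\ip{u_K}{X\beta-x}\ge\sqrt k(B-1)\quad\text{for all }x\in\mathcal C_K.
\]
With probability tending to one, $|\ip{u_K}Z|\le2\sqrt{kL}$ for all these $K$. Work on this event and on $\Omega$.

Suppose $D_A\le k\ell+6kL$, and write $H_Ay=Xb$ with $b$ supported on $A$. The vector
\[
(I-H_{T\setminus K})X(b-\beta)=(H_{T\cup J}-H_{T\setminus K})Z-(H_{T\cup J}-H_A)y
\]
has norm at most $C\sqrt{jL}$. It is a combination of the columns in $T\cup J$, with coefficients $b_J$ on $J$. Hence $\|b_J\|_1\le Cj\sqrt L\le kL^2$, so $H_Ay\in\mathcal C_K$. Now
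\[
X\beta-H_Ay=(H_{T\cup J}-H_A)y-Z+(I-H_{T\cup J})Z.
\]
For $C_*$ large, taking the inner product with $u_K$ forces
\[
\ip{u_K}{(I-H_{T\cup J})Z}\ge\sqrt{k\ell+6kL}.
\]
This event is independent of $\bar\Lambda_J$ and has probability at most $e^{-k\ell/2}n^{-3k}$. When it does not occur, $e^{(k\ell-D_A)/2}\le n^{-3k}$. By \eqref{eq:local} and \eqref{eq:drop}, the expected total odds are at most $C\sum_{k\ge1}(Cs/\lambda)^kn^{-3k}\to0$.\qed

\subsection{Proof of Proposition~\ref{prop}}
The least squares estimates $\hat\beta_i$ in $M_T$ are independent $N(B,1)$ variables. After passing to a subsequence, one of the following cases holds for a fixed $\delta\in(0,1)$.

\emph{Case 1: $B\le(1-\delta)(\sqrt\ell+\sqrt{2\log s})$.} Put $x=(1-\delta)\sqrt\ell$ and $x_0=\max(B-x,0)$, so that $x_0\le(1-\delta)\sqrt{2\log s}$. The event $\hat\beta_i-B\in[-x_0-1,-x_0]$ implies $|\hat\beta_i|\le x$, and has probability at least $s^{-(1-\delta)^2-o(1)}$. With probability tending to one it occurs for some $i$. For that $i$, on $\Omega$, \eqref{eq:w} gives
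\[
w(T\setminus\{i\})\ge c\exp\{\ell/2-(1+o(1))x^2/2\}\to\infty.
\]

\emph{Case 2: $sB^2/n\le(1-\delta)(e^\tau-1)$, where $\tau=s\ell/n$.} Here $\tau$ is bounded away from zero, and $\log(p!/m!)\ge s\log(p/2)=n\tau/2-o(n)$. For $A=\emptyset$, the Gamma ratio in \eqref{eq:w} is at least one. On $\Omega$, therefore,
\[
\log w(\emptyset)\ge\frac n2\big[\tau-\log(1+sB^2/n)\big]-o(n)\ge cn.
\]
In both cases $\Pr(M_T|y)\to0$.\qed

\subsection{Proof of Theorem~\ref{poisson}}
By \eqref{eq:sum}, it suffices to show that $W_j\to\mu^j/j!$ for each fixed $j\ge1$. Put
\[
Z_i=\ip{v_i}Z,\qquad a_i=\frac{\lambda}{m\sqrt g}\,e^{Z_i^2/2},\qquad x=\sqrt{2\log m}.
\]
With probability tending to one, $\max_i|Z_i|\le x$. Call a pair bad if $|r_{ii'}|>L^{-2}$; this includes the diagonal pairs. We first show that
\begin{equation}\label{eq:lln}
\sum_ia_i\to\mu,\qquad\sum_{(i,i')\text{ bad}}a_ia_{i'}\to0.
\end{equation}

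Fix $\eta\in(0,1)$, and let $\tilde a_i=a_i1\{|Z_i|\le(1-\eta)x\}$. Direct integration gives $\E\sum\tilde a_i\to(1-\eta)\mu$. The terms $a_i$ with $(1-\eta)x<|Z_i|\le x$ have total expectation tending to $\eta\mu$. Also $\E\tilde a_i^2\le Cm^{(1-\eta)^2-2}$, so
\[
\E\sum_{(i,i')\text{ bad}}\tilde a_i\tilde a_{i'}\le m^{(1-\eta)^2-1+o(1)}\to0.
\]
For any other pair, the density of $(Z_i,Z_{i'})$ on $[-x,x]^2$ is $1+O(1/L)$ times the product of its marginals. Hence the variance of $\sum\tilde a_i$ tends to zero. Letting $\eta\downarrow0$ proves \eqref{eq:lln}.

The sets $J$ that contain a bad pair of distinct indices form a vanishing fraction of all $j$-subsets. By \eqref{eq:local}, they contribute $o_P(1)$ to $W_j$. For every other $J$, the matrix $(r_{ii'})_{i,i'\in J}$ is $I+O(L^{-2})$. Then $T\cup J$ is admissible, and $\xi_J=\sum_{i\in J}Z_i^2+O(1/L)$ on $\Omega$. By \eqref{eq:fixed},
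\[
W_j=\frac{1+o_P(1)}{j!}\sum a_{i_1}\cdots a_{i_j}+o_P(1),
\]
where the sum runs over ordered tuples in which no two positions form a bad pair. This sum differs from $(\sum_ia_i)^j$ by at most
\[
\binom j2\Big(\sum_ia_i\Big)^{j-2}\sum_{(i,i')\text{ bad}}a_ia_{i'}.
\]
Now \eqref{eq:lln} completes the proof.\qed

\end{document}
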